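# Iterative Preference Learning under KL-constraint: A Short Proof without Population Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the online guarantee of Xiong et al. (2024) for Reinforcement Learning from Human Feedback (RLHF). It states that $\tilde O(d)$ batches of comparisons yield a near-optimal KL-regularized policy, without any coverage assumption. We give a short, self-contained proof with explicit constants. An exact identity turns the quantity to be bounded into an inner product. It then suffices to find one batch in which the determinant of the observed covariance matrix at most doubles, so no population covariance or matrix concentration is needed. The same tools give the offline and hybrid guarantees. A separate argument shows that $O(d\log 2d)$ batches suffice at every accuracy, as the original statement suggests but its proof does not establish.

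## 1 Introduction

*Iterative preference learning* aligns a generative model by alternating between fitting a reward and collecting a new batch of comparisons. Xiong et al. (2024) analyzed this process as a KL-regularized contextual bandit. In their algorithm, Online Iterative GSHF, a main agent exploits the fitted reward while an enhancer explores. Their main result is that, for $d$-dimensional linear rewards, it reaches accuracy $\tilde O(\epsilon)$ with $\tilde O(d^2/(\gamma^2\epsilon^2))$ comparisons. Here $\gamma$ is a curvature constant, and the bound is uniform in the KL coefficient.

The original proof decomposes the value, computes a policy optimization error, and proves a confidence set lemma. It then imports three results: an error bound for the maximum likelihood estimator (MLE), the elliptical potential lemma, and a concentration theorem for inverse covariance matrices. The last is needed because the algorithm uses the observed covariance, while the potential argument runs on its population counterpart. We show that this detour can be dropped. Our contributions are as follows:

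- In Section 2, one identity replaces the three preparatory lemmas. It expresses the target quantity exactly, and it also shows that the optimal policy is available to the enhancer.
- In Section 3, we obtain the online guarantee from the observed covariance alone (Theorem 1). The whole proof is Lemma 1 and Appendix A. It includes the MLE bound, and the only concentration results it cites are Hoeffding's lemma and inequality.
- Theorem 2 covers the stricter reading of the original statement, in which the number of batches does not depend on $\epsilon$. This supplement goes beyond the original proof and is not part of the simplification.
- In Section 4, we deduce the offline and hybrid guarantees.

### 1.1 Related Work

**Theory of KL-regularized RLHF.** The closest work is Xiong et al. (2024). The algorithm, and the idea of comparing the enhancer with the optimal policy, are theirs. Dong et al. (2024) restate the guarantee, and Ye et al. (2024) prove an analogue for general preferences. Faster rates in $\epsilon$ are known for other algorithms, both optimistic (Zhao et al., 2025) and greedy (Wu et al., 2025; Wang et al., 2026). Those fast rates deteriorate as the regularization weakens and do not imply the theorem considered here.

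**Analysis techniques.** The individual tools are known. Lemma 1 combines the Gibbs variational formula with the classical expression for the symmetrized KL divergence in an exponential family (Kullback, 1959). Aminian et al. (2025) use a related inequality in RLHF. Lemma 2 follows the method of mixtures (Abbasi-Yadkori et al., 2011) and the usual linearization of the link function (Filippi et al., 2010). Applying a potential argument to whole batches of observed features appears in Huang et al. (2022). The hindsight regularizer in Appendix B is in the spirit of the conditioning-free initialization of Kumar and Yıldırım (2005).

## 2 Formulation and Basic Tools

### 2.1 Formulation

Prompts are drawn from $d_0$, and a policy $\pi$ maps a prompt $x$ to a distribution over responses $a$. The label $y=1$, meaning that $a^1$ beats $a^2$, has probability $\sigma(r^*(x,a^1)-r^*(x,a^2))$, where $\sigma(u)=1/(1+e^{-u})$. We keep the assumptions of Xiong et al. (2024).

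**Assumption 1.** The reward is $r^*(x,a)=\langle\theta^*,\phi(x,a)\rangle\in[0,1]$, where $\|\phi(x,a)\|\le1$ and $\theta^*\in\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le B\}$.

Fix an initial policy $\pi_0$ and $\eta>0$. Write
$$\phi(x,\pi)=\mathbb E_{a\sim\pi(\cdot|x)}\phi(x,a),\qquad K_x(\pi,\pi')=\eta D_{\rm KL}\big(\pi(\cdot|x)\,\|\,\pi'(\cdot|x)\big).$$
The objective is
$$J(\pi)=\mathbb E_x\big[\langle\theta^*,\phi(x,\pi)\rangle-K_x(\pi,\pi_0)\big].$$
The class $\Pi$ consists of the Gibbs policies $\pi_\theta(a|x)\propto\pi_0(a|x)e^{\langle\theta,\phi(x,a)\rangle/\eta}$ with $\theta\in\Theta$, and $\pi^*=\pi_{\theta^*}$.

**Notation.** The symbol $\mathbb E_x$ denotes expectation over $x\sim d_0$, $\|z\|_V^2=z^\top Vz$, and $\tilde O$ hides logarithmic factors. The feature of a comparison is $z=\phi(x,a^1)-\phi(x,a^2)$, so $\|z\|\le2$. We set $\gamma=1/(2+e^B+e^{-B})$ and note that $1/\gamma\ge4+B^2\ge4B$.

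### 2.2 Preliminary

**Lemma 1 (Gibbs identity).** *For all $\theta,\theta'\in\Theta$ and all $x$,*
$$K_x(\pi_\theta,\pi_{\theta'})+K_x(\pi_{\theta'},\pi_\theta)=\langle\theta-\theta',\phi(x,\pi_\theta)-\phi(x,\pi_{\theta'})\rangle\le4B.\tag{1}$$
*Moreover, $J(\pi^*)-J(\pi)=\mathbb E_xK_x(\pi,\pi^*)$ for every policy $\pi$.*

*Proof.* Up to a term independent of $a$, the function $\eta\log(\pi_\theta/\pi_{\theta'})$ equals $\langle\theta-\theta',\phi(x,a)\rangle$. Average it under the two policies and subtract to get (1). Likewise, $r^*$ equals $\eta\log(\pi^*/\pi_0)$ up to such a term. Hence $J(\pi)$ is a constant minus $\mathbb E_xK_x(\pi,\pi^*)$. ∎

**Lemma 2 (Error of the MLE).** *Consider a fixed number of comparisons $(z_j,y_j)$, possibly chosen adaptively, and let $\hat\theta$ maximize their likelihood over $\Theta$. Let $V=\alpha I+\sum_jz_jz_j^\top$ with $\alpha>0$. Suppose that $V_1\preceq V\preceq\kappa V_1$ for deterministic $V_1\succ0$ and $\kappa$. Then, with probability at least $1-\delta$,*
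$$\|\hat\theta-\theta^*\|_V^2\le\frac{8d\log(2\kappa)+16\log(1/\delta)}{\gamma^2}+8\alpha B^2.$$

The proof is in Appendix A.2.

## 3 Online Iterative Learning

### 3.1 Setup and Algorithm

The learner may hold an offline dataset $\mathcal D_{\rm off}$, possibly empty, whose prompts and responses we regard as fixed. In round $t=1,\dots,T$, it draws $m$ fresh prompts $x_{t,i}\sim d_0$. We write $\bar{\mathbb E}_t$ for the average over these prompts. The learner then chooses policies $\pi_t^1,\pi_t^2$, samples one response from each for every prompt, and receives the labels. Let $z_{t,i}$ be the resulting features, and set
$$M_t=\frac1m\sum_{i=1}^mz_{t,i}z_{t,i}^\top,\qquad\Sigma_t=\lambda I+\sum_{s<t}M_s,\qquad\|\cdot\|_t=\|\cdot\|_{\Sigma_t^{-1}}.$$

**Main agent.** It plays $\pi_t^1=\pi_{\theta_t}$, where $\theta_t$ is the MLE on all earlier data.

**Enhancer.** It chooses $\pi_t^2\in\Pi$ to maximize the width
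$$w_t(\pi)=\bar{\mathbb E}_t\|\phi(x,\pi)-\phi(x,\pi_t^1)\|_t$$
subject to a KL constraint. Xiong et al. (2024) give this constraint in two forms, and we treat both:
$$\text{(P)}\quad\mathbb E_xK_x(\pi,\pi_t^1)\le m\beta\,w_t(\pi),\qquad\qquad\text{(E)}\quad\bar{\mathbb E}_tK_x(\pi,\pi_t^1)\le\beta\,w_t(\pi).$$
Form (P) is printed in Option II of their Algorithm 2. Form (E) appears in their confidence set lemma.

### 3.2 The Existing Guarantee

The quantity to be bounded is
$$G_t=J(\pi^*)-J(\pi_t^1)+\mathbb E_xK_x(\pi^*,\pi_t^1).$$
The online theorem of Xiong et al. (2024) takes $m=d/(\gamma^2\epsilon^2)$. It asserts that, with probability at least $1-3\delta$, some $t_0\le T$ has $G_{t_0}=\tilde O(\epsilon)$, and that $mT=\tilde O(d^2/(\gamma^2\epsilon^2))$.

The horizon is printed as $T=\min\{n\ge1:n\ge d\log n\}$. Literally this equals $1$, for which the assertion fails. Indeed, take no offline data, one prompt, two responses with features $(1,0)$ and $(0,1)$, uniform $\pi_0$, and $\eta=B=1$. No policy chosen without data is near-optimal for both $\theta^*=(1,0)$ and $\theta^*=(0,1)$.

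Two readings remain, and we prove both.

- The first is $T=\tilde O(d)$, as in the restatement by Dong et al. (2024, Theorem 1). This is the reading that the original argument supports.
- The second takes the minimum over $n\ge3$, so that $T$ is independent of $\epsilon$. The original bound then contains a factor of order $(1+T/(d\lambda))^{d/(2T)}$, which grows as a power of $1/\epsilon$.

### 3.3 Main Results: One Non-doubling Batch Suffices

Fix $\delta\in(0,1/3)$ and set
$$L=\log(T/\delta),\qquad\lambda=\frac{dL}{m\gamma^2B^2},\qquad\rho=6\sqrt{\frac{d\log(mT/\delta)}{\gamma^2m}}.$$
Under (P), take $\beta=\sqrt{dL/(\gamma^2m)}$. These are the original values of $\lambda$ and $\beta$. Under (E), take $\beta=2\rho$. This replaces $\log(T/\delta)$ by $\log(mT/\delta)$, which pays for the adaptivity of the data in Lemma 2.

**Theorem 1.** *Under Assumption 1 and either constraint, let $T\ge d\log_2(2mT)$. With probability at least $1-3\delta$, there is a $t_0\le T$ with $G_{t_0}\le2\rho$. In particular, for $m=\lceil d/(\gamma^2\epsilon^2)\rceil$,*
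$$J(\pi^*)-J(\pi_{t_0}^1)\le12\epsilon\sqrt{\log(mT/\delta)}-\eta\,\mathbb E_xD_{\rm KL}\big(\pi^*(\cdot|x)\,\|\,\pi_{t_0}^1(\cdot|x)\big).$$
*The least admissible $T$ is $O(d\log(2dm))$, which gives $mT=\tilde O(d^2/(\gamma^2\epsilon^2))$.*

The proof is in Appendix A.1.

**Why population covariance is unnecessary.** The proof moves in one direction: from $d_0$ to the sampled prompts, and from there to the sampled responses. Each move is a scalar Hoeffding bound. We arrive at the very features that update $\Sigma_t$, so a deterministic determinant bound finishes the argument. The original proof instead returns to the population, for both the matrix and the prompts. Besides requiring matrix concentration, that return is delicate, because $\pi_t^2$ is fitted to the prompts being averaged.

**Theorem 2 (Accuracy-free horizon).** *The first assertion of Theorem 1 holds for every $T\ge3$ with $T\ge d\log T$, with $2\rho$ replaced by $C\rho$ for an absolute constant $C$.*

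The proof is in Appendix B. We do not optimize $C$, which is very large.

## 4 Offline and Hybrid Learning

The same lemmas recover the other two guarantees of Xiong et al. (2024). Both proofs are in Appendix C. Let $W_{\rm off}=\sum_{z\in\mathcal D_{\rm off}}zz^\top$.

For offline learning, fix any $\lambda>0$ and $\nu\in\mathbb R^d$. Let $\Sigma_{\rm off}=\lambda I+W_{\rm off}$, and let $\hat\theta$ be the MLE. The output $\hat\pi$ maximizes
$$\hat J(\pi)=\mathbb E_x\big[\langle\hat\theta,\phi(x,\pi)\rangle-K_x(\pi,\pi_0)\big]-\beta\,\Gamma(\pi).$$
Option I uses $\Gamma(\pi)=\|\mathbb E_x\phi(x,\pi)-\nu\|_{\Sigma_{\rm off}^{-1}}$ and maximizes over $\Pi$. Option II uses $\Gamma(\pi)=\mathbb E_x\mathbb E_{a\sim\pi}\|\phi(x,a)-\nu\|_{\Sigma_{\rm off}^{-1}}$ and maximizes over all policies.

**Proposition 1 (Offline).** *Let $\beta^2=16(d+\log(1/\delta))/\gamma^2+8\lambda B^2$. With probability at least $1-\delta$, every $\pi\in\Pi$ satisfies $J(\pi)-J(\hat\pi)\le2\beta\,\Gamma(\pi)$. Under Option II, one may also subtract $\mathbb E_xK_x(\pi,\hat\pi)$ from the right side.*

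For hybrid learning, use the parameters of Theorem 1 but fix $\pi_t^2=\pi_{\rm ref}$. Let $V_t=W_{\rm off}+m\Sigma_t$ be the regularized covariance of all data before round $t$.

**Proposition 2 (Hybrid).** *With probability at least $1-3\delta$, some $t_0\le T$ satisfies*
$$G_{t_0}\le2\rho+\sqrt{2m}\,\rho\,\big\|\mathbb E_x[\phi(x,\pi^*)-\phi(x,\pi_{\rm ref})]\big\|_{V_{t_0+1}^{-1}}.$$

Since $V_{t_0+1}\succeq V_1$, any offline coverage bound can be substituted for the last norm. By Lemma 1, reversing the KL divergence in $G_{t_0}$ costs at most a factor of two.

## 5 Conclusion

The guarantee for Online Iterative GSHF follows from an identity for Gibbs policies, an MLE bound, and a count of determinant doublings. Tracking the covariance matrix that the algorithm itself computes removes matrix concentration from the argument. With additional work, the number of batches can also be made independent of the accuracy.

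## A Proof of the Online Guarantee

We use two facts from Hoeffding (1963). His *lemma* states that a centered variable $X$ in an interval of length $R$ has $\mathbb Ee^X\le e^{R^2/8}$. His *inequality* states that an average of $m$ independent such variables exceeds $a>0$ with probability at most $e^{-2ma^2/R^2}$.

### A.1 Proof of Theorem 1

Since $\gamma B\le1/4$, we have $m\lambda\ge16dL\ge16$. Put $h_t(x)=\|\phi(x,\pi_t^1)-\phi(x,\pi^*)\|_t$.

**Step 1: three events.** For each $t$, each of the following fails with probability at most $\delta/T$:
$$\text{(a)}\ \ \|\theta_t-\theta^*\|_{V_t}\le\sqrt m\,\rho,\qquad\text{(b)}\ \ \mathbb E_xh_t\le w_t(\pi^*)+\tfrac12,\qquad\text{(c)}\ \ w_t(\pi_t^2)\le\frac1m\sum_i\|z_{t,i}\|_t+\tfrac12.$$

For (a), apply Lemma 2 to $V_t=W_{\rm off}+m\Sigma_t$, with $\alpha=m\lambda$ and $\kappa=1+4T/\lambda\le1+mT/4$. As $2\kappa\le mT/\delta$, the resulting bound is at most $32d\log(mT/\delta)/\gamma^2\le m\rho^2$.

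For (b), condition on the earlier rounds. Then $w_t(\pi^*)$ is the average of the i.i.d. variables $h_t(x_{t,i})$. For (c), condition also on the current prompts, which fixes $\pi_t^2$. The variables $\|z_{t,i}\|_t$ are then independent, and their average has mean at least $w_t(\pi_t^2)$ by Jensen's inequality. In both cases the variables lie in $[0,2/\sqrt\lambda]$, so the failure probability is at most $e^{-m\lambda/8}\le\delta/T$.

From now on, assume (a)–(c) for all $t$.

**Step 2: the identity.** Since $V_t\succeq m\Sigma_t$, (1), (a) and Cauchy–Schwarz give, for every $x$,
$$K_x(\pi_t^1,\pi^*)+K_x(\pi^*,\pi_t^1)\le\rho\,h_t(x).$$
Averaging over $d_0$ gives $G_t\le\rho\,\mathbb E_xh_t$ by Lemma 1. Averaging over the batch shows that $\pi^*$ satisfies (E). As for (P), every $\pi\in\Pi$ of width at least $1$ satisfies it, because $K_x(\pi,\pi_t^1)\le4B\le1/\gamma\le m\beta$. In either case $w_t(\pi^*)\le\max\{1,w_t(\pi_t^2)\}$, and (b) yields
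$$G_t\le\rho\Big(\max\{1,w_t(\pi_t^2)\}+\tfrac12\Big).\tag{2}$$

**Step 3: a batch that at most doubles the determinant.** Let $q_t=\frac1m\sum_i\|z_{t,i}\|_t^2=\operatorname{tr}(\Sigma_t^{-1}M_t)$. Since $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$,
$$\prod_{t=1}^T(1+q_t)\le\frac{\det\Sigma_{T+1}}{\det\Sigma_1}\le(1+4T/\lambda)^d\le(2mT)^d\le2^T.$$
Hence $q_{t_0}\le1$ for some $t_0$. By (c), $w_{t_0}(\pi_{t_0}^2)\le\sqrt{q_{t_0}}+\frac12\le\frac32$, and (2) gives $G_{t_0}\le2\rho$. ∎

### A.2 Proof of Lemma 2

Let $\Delta=\hat\theta-\theta^*$, $W=\sum_jz_jz_j^\top$, and $S=\sum_j\big(y_j-\sigma(\langle\theta^*,z_j\rangle)\big)z_j$.

We have $|\langle\theta^*,z_j\rangle|\le\min\{1,2B\}$ and $|\langle\hat\theta,z_j\rangle|\le2B$. So the first half of the segment from $\langle\theta^*,z_j\rangle$ to $\langle\hat\theta,z_j\rangle$ lies in $[-B-\frac12,B+\frac12]$, where $\sigma'\ge\gamma/2$. First-order optimality of $\hat\theta$ on $\Theta$ therefore gives
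$$\langle S,\Delta\rangle\ge\sum_j\big(\sigma(\langle\hat\theta,z_j\rangle)-\sigma(\langle\theta^*,z_j\rangle)\big)\langle\Delta,z_j\rangle\ge\frac\gamma4\|\Delta\|_W^2.$$
Thus $\|\Delta\|_V^2\le\frac4\gamma\|S\|_{V^{-1}}\|\Delta\|_V+4\alpha B^2$, which implies
$$\|\Delta\|_V^2\le16\gamma^{-2}\|S\|_{V^{-1}}^2+8\alpha B^2.\tag{3}$$

For fixed $v\in\mathbb R^d$, applying Hoeffding's lemma to one label at a time gives $\mathbb E\exp(\langle v,S\rangle-\|v\|_W^2/8)\le1$. Since $W+V_1\preceq2V$,
$$\mathbb E\exp\big(\langle v,S\rangle-\|v\|_V^2/4\big)\le\exp\big(-\|v\|_{V_1}^2/8\big).$$
Integrating both Gaussian functions over $v$ yields
$$\mathbb E\big[(\det V)^{-1/2}\exp(\|S\|_{V^{-1}}^2)\big]\le2^{d/2}(\det V_1)^{-1/2}.$$
Hence $\mathbb E\exp(\|S\|_{V^{-1}}^2)\le(2\kappa)^{d/2}$. Markov's inequality and (3) complete the proof. ∎

## B Proof of the Accuracy-free Horizon

Only this appendix uses the following two standard facts.

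- *Golden–Thompson inequality:* $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric matrices $X,Y$.
- *Bounded differences* (McDiarmid, 1989): suppose a function of $m$ independent variables changes by at most $R/m$ when one variable changes. Then it deviates from its mean by more than $a$ with probability at most $2e^{-2ma^2/R^2}$.

*Proof of Theorem 2.* Events (a) and (b) hold for all $t$ with probability at least $1-2\delta$, whatever $T$ is, and they imply (2). Write $w_t=w_t(\pi_t^2)$ and $u_t(x)=\phi(x,\pi_t^1)-\phi(x,\pi_t^2)$. It suffices to bound $\min_tw_t$ by an absolute constant. Steps 1 and 2 each discard a further event of probability at most $\delta/2$. In the pathwise deductions, we may assume that $w_t\ge2$ for all $t$.

**Step 1: earlier batches.** We claim that, for all $t\le T$,
$$\sum_{s<t}\bar{\mathbb E}_s\,u_su_s^\top\preceq2\Sigma_t.\tag{4}$$
We follow the method of Ahlswede and Winter (2002). For each online comparison, let $Z=zz^\top/8\preceq I/2$. Let $\bar Z$ be its conditional mean just before the responses are drawn, and put $Y=\bar Z/2-Z$. Then $\|Y\|\le1$, and conditionally $\mathbb EY=-\bar Z/2$ and $\mathbb EY^2\preceq\mathbb EZ^2\preceq\bar Z/2$. Therefore $\mathbb Ee^Y\preceq I+\mathbb EY+\mathbb EY^2\preceq I$.

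Iterating Golden–Thompson gives $\mathbb E\operatorname{tr}\exp(\sum Y)\le d$, where the sum runs over the comparisons before round $t$. So, except with probability $\delta/(2T)$,
$$\sum Y\preceq\log(2dT/\delta)I\preceq2dL\,I\preceq(m\lambda/8)I.$$
Jensen's inequality gives $8\bar Z\succeq u_s(x)u_s(x)^\top$ for a comparison at prompt $x$ in round $s$. This proves (4).

**Step 2: later batches.** We claim that, for all $t\le s\le T$,
$$\bar{\mathbb E}_s\|u_s\|_t\le5(w_t+w_s).\tag{5}$$
Set $c(x,\pi)=0$ under (P), and $c(x,\pi)=2K_x(\pi,\pi^*)/\beta$ under (E). Define
$$D_{t,s}=\sup_{\pi\in\Pi}\bar{\mathbb E}_s\big[\|\phi(x,\pi)-\phi(x,\pi_t^1)\|_t-c(x,\pi)\big].$$
We first check that
$$D_{t,t}\le w_t,\qquad\bar{\mathbb E}_t\big[c(x,\pi_t^1)+c(x,\pi_t^2)\big]\le5w_t.\tag{6}$$

Under (P), this holds because every policy in $\Pi$ of width at least $1$ is feasible. Under (E), let $g(\pi)=\bar{\mathbb E}_tK_x(\pi,\pi^*)$. Average $\eta\log(\pi_t^1/\pi^*)$ under $\pi_t^1$ and under $\pi$, and subtract as in Lemma 1. By (a),
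$$\big|\bar{\mathbb E}_tK_x(\pi,\pi_t^1)-g(\pi)+g(\pi_t^1)\big|\le\rho\,w_t(\pi)=\beta w_t(\pi)/2.$$
Taking $\pi=\pi^*$ gives $g(\pi_t^1)\le\beta w_t/2$. Taking $\pi=\pi_t^2$ then gives $g(\pi_t^2)\le2\beta w_t$. Finally, an infeasible $\pi$ has $g(\pi)\ge\beta w_t(\pi)/2$, while a feasible one has $w_t(\pi)\le w_t$. This proves (6).

Given the rounds before $t$, the variables $D_{t,s}$ with $s\ge t$ are the same function of $m$ i.i.d. prompts, so they share one conditional mean. The summands lie in an interval of length at most $\sqrt{m/L}$, because $2/\sqrt\lambda\le\frac12\sqrt{m/L}$ and $0\le c\le4B/\rho\le\frac16\sqrt{m/L}$. By bounded differences, every $D_{t,s}$ is within $1$ of its conditional mean, except with total probability $T(T+1)e^{-2L}\le\delta/2$. Thus $D_{t,s}\le w_t+2\le2w_t$. The triangle inequality and (6) give $\bar{\mathbb E}_s\|u_s\|_t\le2D_{t,s}+5w_s$, and (5) follows.

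**Step 3: a regularizer chosen in hindsight.** Put
$$\mu_t=\min_{r\le t}w_r,\qquad v_s=\frac{\mu_s}{w_s}u_s,\qquad H=\sum_{t=1}^T\mu_t^{-2}\Sigma_t^{-1}.$$
Then $\bar{\mathbb E}_t\|v_t\|_t=\mu_t$. For $t\le s$, apply (5) at an index $r\le t$ with $w_r=\mu_t$. Since $\|\cdot\|_t\le\|\cdot\|_r$, this gives $\bar{\mathbb E}_s\|v_s\|_t\le5(\mu_t+\mu_s)\le10\mu_t$. For $t>s$, (4) gives $\bar{\mathbb E}_s\|v_s\|_t\le\sqrt{2d}\le\sqrt d\,\mu_t$. Consequently,
$$\bar{\mathbb E}_s\|v_s\|_H\le\sum_t\mu_t^{-1}\,\bar{\mathbb E}_s\|v_s\|_t\le R:=10T\sqrt d.$$

Define
$$k_s=1+\frac{\|v_s\|_H}{R},\qquad A_s=\bar{\mathbb E}_s\frac{v_sv_s^\top}{k_s},\qquad\omega=\frac{\mu_T^2}2,\qquad U_t=H^{-1}+\omega\sum_{s<t}A_s.$$
We have $\bar{\mathbb E}_sk_s\le2$ and $\operatorname{tr}(HA_s)\le R\,\bar{\mathbb E}_s\|v_s\|_H\le R^2$. Also $H^{-1}\preceq\mu_t^2\Sigma_t$, so (4) gives $U_t\preceq2\mu_t^2\Sigma_t$ for $t\le T$. By Cauchy–Schwarz,
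$$\operatorname{tr}(U_t^{-1}A_t)\ge\frac{\bar{\mathbb E}_t[\|v_t\|_t^2/k_t]}{2\mu_t^2}\ge\frac{(\bar{\mathbb E}_t\|v_t\|_t)^2}{2\mu_t^2\,\bar{\mathbb E}_tk_t}\ge\frac14.$$
The determinant argument of Appendix A.1, now applied to $U_t$, yields
$$(1+\omega/4)^T\le\frac{\det U_{T+1}}{\det U_1}\le(1+\omega TR^2)^d\le(4TR^2)^d(1+\omega/4)^d.$$
Since $T\ge3$ and $d\le T/\log T$, we have $4TR^2=400T^3d\le T^{10}$ and $T-d\ge T/12$. Hence
$$\log(1+\omega/4)\le\frac{10d\log T}{T-d}\le120.$$
So $\min_tw_t=\sqrt{2\omega}$ is at most an absolute constant. ∎

## C Proofs of the Offline and Hybrid Guarantees

*Proof of Proposition 1.* Lemma 2 with $\kappa=1$ gives $\|\hat\theta-\theta^*\|_{\Sigma_{\rm off}}\le\beta$ with probability at least $1-\delta$. Under either option, Cauchy–Schwarz then shows that every policy with finite objective satisfies
$$-2\beta\,\Gamma(\pi)\le\hat J(\pi)-J(\pi)-\langle\hat\theta-\theta^*,\nu\rangle\le0.$$
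Hence $J(\pi)-J(\hat\pi)\le2\beta\,\Gamma(\pi)+\hat J(\pi)-\hat J(\hat\pi)$, and the last difference is nonpositive. Under Option II, $\hat J$ is the KL-regularized objective of a bounded, pointwise penalized reward. The last argument in the proof of Lemma 1, applied to that reward, shows that the difference equals $-\mathbb E_xK_x(\pi,\hat\pi)$. ∎

*Proof of Proposition 2.* Repeat Steps 1 and 3 of Appendix A.1, with $\pi_{\rm ref}$ in place of $\pi^*$ in $h_t$ and in (b). They give a round $t=t_0$ with $q_t\le1$ and $\mathbb E_x\|\phi(x,\pi_t^1)-\phi(x,\pi_{\rm ref})\|_t\le2$. By Lemma 1,
$$G_t=\mathbb E_x\langle\theta_t-\theta^*,\phi(x,\pi_t^1)-\phi(x,\pi_{\rm ref})\rangle+\big\langle\theta_t-\theta^*,\mathbb E_x[\phi(x,\pi_{\rm ref})-\phi(x,\pi^*)]\big\rangle.$$
By (a), the first term is at most $2\rho$. Since $q_t\le1$, we have $M_t\preceq\Sigma_t$ and thus $V_{t+1}\preceq2V_t$. So $\|\theta_t-\theta^*\|_{V_{t+1}}\le\sqrt{2m}\,\rho$, and Cauchy–Schwarz bounds the second term as claimed. ∎
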